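\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Sp}{\mathbb{S}^1}

\begin{document}

\title{\bf Directional Tail Dependence: A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In financial econometrics, the Efficient Tail Hypothesis says that an extreme
event gives no hint of the direction of the next extreme return. Jiang,
Richards, Huser and Bolin express it through a directional tail dependence
(DTD) measure, and their main limit theorem is the asymptotic normality of a
ratio estimator of this measure. Their proof relies on a limit theorem for
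sums with a random number of terms. We give a short, self-contained proof
under the same assumptions. The estimator lies below a given level precisely
when a certain sum of $n$ independent bounded variables is negative, and one
Taylor expansion gives the limit law of that sum. No limit theorem for the
random denominator is needed, and the bias is simply part of the mean of the
sum. The argument also covers a non-zero limiting bias and a zero limiting
variance.
\end{abstract}

\noindent{\it Keywords:} angular measure, central limit theorem, extremal
dependence, ratio estimator, regular variation

\section{Introduction}\label{sec:intro}

A market is efficient, in the sense of \citet{fama}, if its prices already
account for what is known. \citet{jiang} carry this idea over to extreme
events. Their directional tail dependence (DTD) measure $\lambda(X,Y)$ compares
how strongly large values of an explanatory variable $X$ are tied to large
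gains and to large losses in a return $Y$, and their Efficient Tail Hypothesis
(ETH) is that it vanishes. Their $t$-test of the ETH rests on their
Proposition~3.6, which shows that an average $\widehat\lambda^1_n$ over the
exceedances of a high threshold is asymptotically normal around $\lambda$.

Such an average is a ratio whose denominator, the number of exceedances, is
random, and the literature offers several ways to handle this. \citet{jiang}
follow the work of \citet{resnick04} and \citet{larsson} on the extremal
dependence measure. They extract the subsequence of exceedances, split the
resulting random sum into a centred part and a bias part, take the Gaussian
limit of the former from the proof of Theorem~1 of \citet{larsson}, and
finish with a law of large numbers and Slutsky's theorem. For related angular
moments, \citet{oesting} prove a joint functional central limit theorem for
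numerator and denominator and apply the delta method, which also yields
uniformity in several parameters. \citet{quaini} treat angular second moments
of the $k$ largest observations, and point out that angular convergence and a
bias condition suffice. The most economical of the usual routes is the textbook
one for a ratio of means in a triangular array
\citep[cf.][]{derumigny}: centre the numerator, apply the theorem of Lyapunov
or Lindeberg, prove that the denominator concentrates, and recombine these
limits with the bias.

In this paper, we clear the denominator before taking any limit. The
distribution function of the estimator then becomes the probability that one
ordinary sum is non-positive, and the characteristic function of that sum is an
$n$th power. This removes the subsequence of exceedances and the random-index
limit theorem from the original proof. It also removes the centring, the law of
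large numbers and the recombination from the textbook route. Beyond the
definition of regular variation, the only limit theorem that we invoke is
L\'evy's continuity theorem.

The ingredients are classical, and our contribution is to apply them to this
problem. Turning an inequality for a ratio into one for a linear combination
goes back to \citet{geary} and \citet{fieller}; \citet{huber} uses the same
inversion for monotone estimating equations. The Taylor expansion is the one in
the usual proof of the central limit theorem. To identify the limiting mean, we
use the standard change-of-norm formula for angular measures
\citep[see, e.g.,][Proposition~4]{oesting}, and we obtain the total mass by
adding marginal constraints, as \citet{jiang} do. Both steps are proved below.

Section~\ref{sec:bg} recalls balanced regular variation.
Section~\ref{sec:meth} defines the estimator and states the results, and
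Section~\ref{sec:concl} discusses their scope. Appendix~\ref{sec:proofs}
contains the complete proof. Appendix~\ref{sec:ties}, on which the proof does
not depend, explains our convention for observations equal to the threshold.

\section{Extreme-value background}\label{sec:bg}

Regular variation means that, far from the origin, the length of a random vector
follows a power law and decouples from its direction. We need only dimension
two and tail index two. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and let
$\Sp$ be the Euclidean unit circle, with points
$\bm\theta=(\theta_x,\theta_y)^\top$.

\begin{definition}[Balanced regular variation; \citealp{jiang}]
A random vector $\bm Z=(X,Y)^\top$ is regularly varying with index $2$ if there
are a sequence $b_m\to\infty$ and a finite, non-zero measure $H$ on $\Sp$ such
that, as $m\to\infty$,
\begin{equation}\label{eq:rv}
m\,\E[g(\bm Z/b_m)]\to\int g\dd\nu
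:=\int_{\Sp}\int_0^\infty g(r\bm\theta)\,2r^{-3}\dd r\dd H(\bm\theta)
\end{equation}
for every bounded Borel function $g$ that vanishes near the origin and is
continuous $\nu$-almost everywhere. It is balanced, written
$\bm Z\in{\rm BRV}^2(2)$, if each of $\{x>1\}$, $\{x<-1\}$, $\{y>1\}$ and
$\{y<-1\}$ has $\nu$-measure one.
\end{definition}

Equation~\eqref{eq:rv} is the usual vague convergence of
$m\P\{\bm Z/b_m\in\cdot\}$ to the limit measure $\nu$, in its portmanteau form
and in polar coordinates; see \citet[Chapter~6]{resnick07}. Since
\begin{equation}\label{eq:radial}
\int_0^\infty \ind\{rs>1\}\,2r^{-3}\dd r=s^2,\qquad s\ge0,
\end{equation}
the four balance conditions read
\begin{equation}\label{eq:balance}
\int_{\Sp}(\theta_x^\pm)^2\dd H(\bm\theta)
=\int_{\Sp}(\theta_y^\pm)^2\dd H(\bm\theta)=1.
\end{equation}
The normalized angular measure of a regularly varying vector is the weak limit,
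as $u\to\infty$, of the law of its direction given that its length exceeds $u$.

\section{Methodology}\label{sec:meth}

Section~\ref{sec:dtd} writes the DTD measure as a limiting conditional mean, and
Section~\ref{sec:an} gives the limit law of the corresponding sample mean.

\subsection{The DTD measure as an angular mean}\label{sec:dtd}

\begin{definition}[DTD measure; \citealp{jiang}]
The DTD measure of $(X,Y)^\top\in{\rm BRV}^2(2)$ is
$\lambda=\int_{\Sp}\theta_x^+\theta_y\dd H(\bm\theta)$.
\end{definition}

Only the positive part of $X$ matters here, so we set
\[
R=\|(X^+,Y)^\top\|_2,\qquad
\bm\omega=(\omega_x^+,\omega_y)^\top=(X^+,Y)^\top/R,\qquad
W=\omega_x^+\omega_y,
\]
with $\bm\omega=(1,0)^\top$ when $R=0$. Note that $|W|\le1/2$. Let
$\tilde{\bm\omega}$ follow the normalized angular measure $N_{(X^+,Y)}$ of
$(X^+,Y)^\top$, and put $\tilde W=\tilde\omega_x^+\tilde\omega_y$. The proof of
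the next result (see Appendix~\ref{sec:proof1}) also shows that this measure
exists.

\begin{prop}[Angular means]\label{prop:mean}
If $(X,Y)^\top\in{\rm BRV}^2(2)$, then $\lambda=3\E[\tilde W]$ and, for every
continuous $f:\Sp\to\mathbb R$,
\begin{equation}\label{eq:mean}
\lim_{u\to\infty}\frac{\E[f(\bm\omega)\ind\{R\ge u\}]}{\P\{R>u\}}
=\E[f(\tilde{\bm\omega})].
\end{equation}
\end{prop}

\subsection{Asymptotic normality}\label{sec:an}

Let $a(s)\to\infty$ and $s\P\{R>a(s)\}\to1$ as $s\to\infty$, and let $k=k(n)$.

\begin{definition}[DTD estimator; \citealp{jiang}]\label{def:est}
Put $I=\ind\{R\ge a(n/k)\}$, and let $(W_j,I_j)$, $j=1,\dots,n$, be the values
of $(W,I)$ for $n$ independent copies of $(X,Y)^\top$. Then
\[
\widehat\lambda^1_n=\frac3N\sum_{j=1}^nW_jI_j,\qquad N=\sum_{j=1}^nI_j,
\]
with an arbitrary value assigned to $\widehat\lambda^1_n$ when $N=0$.
\end{definition}

We measure the bias due to the finite threshold by the deterministic number
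\[
\beta_n=\frac n{\sqrt k}\,\E[(W-\lambda/3)I].
\]
The main result is the following (see Appendix~\ref{sec:proof2} for the proof).

\begin{prop}[Limit law of $\widehat\lambda^1_n$]\label{prop:clt}
Let $(X,Y)^\top\in{\rm BRV}^2(2)$ and $\sigma^2={\rm Var}[\tilde W]$. If
$k\to\infty$, $n/k\to\infty$ and $\beta_n\to\beta\in\mathbb R$, then
\begin{equation}\label{eq:clt}
T_n:=\frac{\sqrt k}{3}\,(\widehat\lambda^1_n-\lambda)
\xrightarrow{d}\mathcal N(\beta,\sigma^2).
\end{equation}
\end{prop}

The bias assumption of \citet{jiang} is $B_n(1)\to0$, where
$B_n(1)=\beta_n/\sigma_n$ and $\sigma_n^2={\rm Var}[W\mid I=1]$. As
$\sigma_n\le1/2$, it implies $\beta_n\to0$. Their Proposition~3.6 is therefore
contained in the case $\beta=0$ of~\eqref{eq:clt}, together with the identity
$\lambda=3\E[\tilde W]$ of Proposition~\ref{prop:mean}. The law of $R$ may have
atoms, and $\sigma$ may be zero, in which case the limit is a point mass.

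\section{Conclusion}\label{sec:concl}

We have derived the asymptotic normality of $\widehat\lambda^1_n$ from one
radial integral and one characteristic function. The integral explains the
constant $3$, which counts the tails $X^+$, $Y^+$ and $Y^-$. The characteristic
function delivers the bias and the variance together. All that we use about the
number of exceedances is that it is unlikely to be zero.

Like the original theorem, our result concerns independent observations,
balanced margins and a deterministic threshold. Estimated margins, serial
dependence and empirical thresholds are not treated. Neither is the second
estimator of \citet{jiang}, which has two different denominators and so does not
reduce to a single sum in the same way.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:mean}}\label{sec:proof1}

\noindent\textbf{Proposition~\ref{prop:mean}} (Angular means)\textbf{.}
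{\itshape If $(X,Y)^\top\in{\rm BRV}^2(2)$, then $\lambda=3\E[\tilde W]$
and~\eqref{eq:mean} holds for every continuous $f:\Sp\to\mathbb R$.}

\begin{proof}
For $\bm v=(x,y)^\top$, let $\rho(\bm v)=\|(x^+,y)^\top\|_2$ and
$\pi(\bm v)=(x^+,y)^\top/\rho(\bm v)$, with $\pi=(1,0)^\top$ where $\rho=0$.
The function $g=f(\pi)\ind\{\rho\ge1\}$ is bounded and vanishes on the open
unit disc. It is continuous outside $\{\rho=1\}$, a set that meets each ray at
most once and is thus $\nu$-null. By~\eqref{eq:rv} and~\eqref{eq:radial},
\[
m\,\E[f(\bm\omega)\ind\{R\ge b_m\}]\to c(f):=\int_{\Sp}f(\pi)\,\rho^2\dd H.
\]
Since $\rho^2=(x^+)^2+(y^+)^2+(y^-)^2$, Equation~\eqref{eq:balance} gives
$c(1)=3$.

For large $u$, let $m=m(u)$ be the last index with $b_m\le u$. Then
$m\to\infty$ as $u\to\infty$, and
\[
\{R\ge b_{m+1}\}\subseteq\{R>u\}\subseteq\{R\ge u\}\subseteq\{R\ge b_m\}.
\]
Hence $m\E[f(\bm\omega)\ind\{R>u\}]$ and $m\E[f(\bm\omega)\ind\{R\ge u\}]$ both
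tend to $c(f)$, first for $f\ge0$ and then for all $f$ by linearity. Divide by
$m\P\{R>u\}\to3$. The first limit gives $\E[f(\tilde{\bm\omega})]=c(f)/3$, and
the second gives~\eqref{eq:mean}. Finally, if $f$ is the product of the two
coordinates, then $f(\pi)\rho^2=x^+y$, so $3\E[\tilde W]=c(f)=\lambda$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clt}}\label{sec:proof2}

We use L\'evy's continuity theorem: random variables converge in distribution
to $V$ if their characteristic functions converge pointwise to that of $V$
\citep[Theorem~26.3]{billingsley}.

\medskip
\noindent\textbf{Proposition~\ref{prop:clt}} (Limit law of
$\widehat\lambda^1_n$)\textbf{.}
{\itshape Let $(X,Y)^\top\in{\rm BRV}^2(2)$ and $\sigma^2={\rm Var}[\tilde W]$.
If $k\to\infty$, $n/k\to\infty$ and $\beta_n\to\beta\in\mathbb R$, then
$T_n\xrightarrow{d}\mathcal N(\beta,\sigma^2)$.}

\begin{proof}
Let $G\sim\mathcal N(\beta,\sigma^2)$, fix $z\in\mathbb R$ with
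$\P\{G=z\}=0$, and set
\[
\xi_j=\Big(\frac{W_j-\lambda/3}{\sqrt k}-\frac zk\Big)I_j,
\qquad\text{so that}\qquad
S_n:=\sum_{j=1}^n\xi_j=\frac Nk\,(T_n-z).
\]
As $(n/k)\P\{R>a(n/k)\}\to1$, Proposition~\ref{prop:mean} gives
$(n/k)\E[I]\to1$ and $(n/k)\E[(W-\lambda/3)^2I]\to\sigma^2$. Because $W$ is
bounded, it follows that
\begin{align*}
n\E[\xi_1]&=\beta_n-z\,(n/k)\E[I]\to\beta-z,\\
n\E[\xi_1^2]&=(n/k)\E[(W-\lambda/3)^2I]+O(k^{-1/2})\to\sigma^2,\\
n\E[|\xi_1|^3]&=O(k^{-1/2})\to0.
\end{align*}
The $\xi_j$ are independent and identically distributed, and
$|e^{\ii s}-1-\ii s+s^2/2|\le|s|^3/6$ for real $s$. Thus, for every
$t\in\mathbb R$,
\[
\E[e^{\ii tS_n}]
=\Big(1+\frac{\ii t(\beta-z)-\sigma^2t^2/2+o(1)}{n}\Big)^{n}
\to e^{\ii t(\beta-z)-\sigma^2t^2/2},
\]
and so $S_n\xrightarrow{d}G-z$. The events $\{T_n\le z\}$ and $\{S_n\le0\}$
agree unless $N=0$, which has probability $(1-\E[I])^n\le e^{-n\E[I]}\to0$.
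Therefore
\[
\P\{T_n\le z\}=\P\{S_n\le0\}+o(1)\to\P\{G\le z\}.\qedhere
\]
\end{proof}

\section{Supplementary details on ties}\label{sec:ties}

Definition~3.5 of \citet{jiang} is printed with ``$\ge$'' in the numerator and
``$>$'' in the denominator, whereas the proof in their Appendix~A.6 uses
``$\ge$'' in both. Our Definition~\ref{def:est} follows their proof. The two
versions agree almost surely unless $R$ has an atom at the threshold. We show
here that, in general, the theorem must be read in this way.

Let $D$ be the number of sample radii equal to $a(n/k)$, so that the mixed
version is $\check\lambda_n=\widehat\lambda^1_nN/(N-D)$, and put
$d_n=\E[D]/\sqrt k$. Equation~\eqref{eq:mean} with $f=1$ gives $\E[D]=o(k)$.
As $D$ and $N-D$ are binomial, Chebyshev's inequality yields
$D/\sqrt k=d_n+o_P(1)$, $D/k\xrightarrow{P}0$ and
$(N-D)/k\xrightarrow{P}1$. Under the assumptions of
Proposition~\ref{prop:clt}, therefore,
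\[
\sqrt k\,(\check\lambda_n-\widehat\lambda^1_n)
=(\lambda\sqrt k+3T_n)\frac{D}{N-D}
=\lambda d_n\{1+o_P(1)\}+o_P(1).
\]
Hence~\eqref{eq:clt} also holds for $\check\lambda_n$ if $\lambda d_n\to0$,
which is always so under the ETH, and it fails if $|\lambda|d_n\to\infty$.

The latter case does occur. Let $(X,Y)^\top=M\bm\Theta$, where $M$ is
integer-valued with $\P\{M\ge j\}=4/j^2$ for $j\ge2$, and $\bm\Theta$ is
independent of $M$ and equals $(1,1)^\top/\sqrt2$, $(0,-1)^\top$ and
$(-1,0)^\top$ with probabilities $1/2$, $1/4$ and $1/4$. With $b_m=\sqrt m$,
the measure $H$ is four times the law of $\bm\Theta$. The vector is thus
balanced, with $\lambda=1$ and $\beta_n=B_n(1)=0$. We may take
$a(s)=\lceil\sqrt{3s}\,\rceil$, and $\P\{R=j\}\sim6/j^3$ then shows that $d_n$
is of exact order $k/\sqrt n$. This diverges for $k=\lfloor n^{2/3}\rfloor$.

\end{document}
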